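# A short convergence proof for variational inequality and fixed point problems with a Lipschitz pseudo-contractive mapping, under a corrected step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that an algorithm of Zhang and Chen converges strongly to the minimum-norm common solution, when one exists, of a $\sigma$-inverse strongly monotone variational inequality and a fixed point problem for a Lipschitz pseudo-contractive mapping. The proof uses one recursive inequality and one weak limit. It needs no prior bound on the iterates, no division into cases and no lemma on real sequences. The original statement omits a restriction on the step sizes $\lambda_n$ and is false as printed; its proof tacitly uses $\inf_n\lambda_n(2\sigma-\lambda_n)>0$. We keep the printed hypotheses and add only the weaker condition $\alpha_n=o(\lambda_n(2\sigma-\lambda_n))$, where $\alpha_n$ is the regularization parameter. An example shows that $o$ cannot be replaced by $O$.

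*Keywords:* variational inequality, pseudo-contractive mapping, minimum-norm solution, strong convergence.
*2010 MSC:* 47J25, 47H05, 47H09, 47H10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for a mapping $A:C\to H$ asks for a point $q\in C$ with

$$\langle Aq,x-q\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$. We look for a solution that also lies in the fixed point set $Fix(T)$ of a mapping $T:C\to C$.

For nonexpansive $T$, Nadezhkina and Takahashi [9] obtained weak convergence to such a point by adapting Korpelevich's extra-gradient method [6]. Yao, Liou and Yang [13] obtained strong convergence for inverse strongly monotone $A$. Zhang and Chen [15] then treated Lipschitz pseudo-contractive $T$ by adding a step of Ishikawa's type [5]:

$$\begin{cases} y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C\big((1-\alpha_n)(y_n-\lambda_nAy_n)\big),\\ x_{n+1}=(1-\beta_n)z_n+\beta_nT\big((1-\gamma_n)z_n+\gamma_nTz_n\big),\quad n\ge1.\end{cases} \tag{1.2}$$

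Minimum-norm fixed points of such mappings had been approximated earlier in [14].

The main result of [15] needs a correction. For $\sigma$-inverse strongly monotone $A$ it allows arbitrary $\lambda_n\in(0,2\sigma)$, and Section 4 shows that it is false in this generality. The argument in [15] cancels the factor $\lambda_n(2\sigma-\lambda_n)$ in a limit, just after its formula (3.13), and so presupposes

$$\inf_n\lambda_n(2\sigma-\lambda_n)>0. \tag{1.3}$$

That argument first bounds the iterates and then splits into the two cases of Maingé's method [7]. It also calls on Xu's lemma on real sequences [12], a demiclosedness theorem, and the maximal monotonicity of $A+N_C$, where $N_C$ is the normal cone.

There are several known ways to shorten proofs of this kind.

- The lemmas of Saejung and Yotkaew [10] and of He and Yang [4] move the case analysis into a statement about real sequences. A recent relative is [3, Lemma 3.1].
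- The theorem of Aoyama, Kimura and Kohsaka [2] (see also [1, Theorem 5.3]) packages it for Halpern iterations of strongly quasi-nonexpansive sequences of mappings.
- One can keep the residuals, divided by $\alpha_n$, inside the error term of Xu's lemma, and use boundedness of the iterates to show that this term has a finite, nonpositive upper limit. We recall this device from work on split fixed point problems, notably that of Wang and Xu [11].

The third approach is the closest to ours, and we borrow its division by $\alpha_n$.

In this paper we prove the theorem of [15] under a condition weaker than (1.3). The simplification has two sources. First, we keep the regularization term in the exact form $\|p\|^2-\|z_n\|^2$, where $p$ is the minimum-norm solution, in place of the customary bound $2\langle p,p-z_n\rangle$. At any index where the error term is positive, $z_n$ then automatically lies in the ball of radius $\|p\|$ and the residual terms are $O(\alpha_n)$. Nothing has to be proved about the other indices. Second, a single use of the projection inequality produces all the residuals of the variational inequality at once, replacing the successive rounds of estimates in [15].

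## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. We use the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The metric projection $v=P_Cx$ satisfies

$$\langle v-x,v-p\rangle\le0,\quad\forall p\in C. \tag{2.1}$$

For all $a,p,v\in H$,

$$2\langle v-a,v-p\rangle=\|v-p\|^2+\|v-a\|^2-\|a-p\|^2. \tag{2.2}$$

**Definition 1.** A mapping $B:C\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\sigma$-inverse strongly monotone*, where $\sigma>0$, if this inner product is always at least $\sigma\|Bx-By\|^2$; such a mapping is monotone and $1/\sigma$-Lipschitz. A mapping $T:C\to C$ is *pseudo-contractive* if $I-T$ is monotone.

**Lemma 1** (Minty [8]). *If $B:C\to H$ is monotone and continuous, then*

$$VI(C,B)=\{q\in C:\ \langle Bu,u-q\rangle\ge0\ \text{ for all }u\in C\}.$$

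*In particular, $VI(C,B)$ is closed and convex.*

*Proof.* If $q\in VI(C,B)$, then $\langle Bu,u-q\rangle\ge\langle Bq,u-q\rangle\ge0$. For the converse, take $u=q+t(x-q)$ with $x\in C$, divide by $t$ and let $t\downarrow0$. □

For $T:C\to C$ we also have

$$Fix(T)=VI(C,I-T). \tag{2.3}$$

Indeed, fixed points clearly belong to the right side, and testing $q\in VI(C,I-T)$ with $x=Tq$ gives $-\|q-Tq\|^2\ge0$.

## 3. Convergence Analysis

The hypotheses below are those of [15, Theorem 1] together with (iii). Since $\alpha_n\to0$, condition (iii) holds whenever (1.3) does.

**Theorem 1.** *Let $A:C\to H$ be $\sigma$-inverse strongly monotone, let $T:C\to C$ be $L$-Lipschitz and pseudo-contractive, and suppose that $F=Fix(T)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\lambda_n\in(0,2\sigma)$ satisfy*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $0<c<\beta_n<e<\gamma_n<d<\frac1{\sqrt{1+L^2}+1}$ for some constants $c,e,d$;*

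*(iii) $\dfrac{\alpha_n}{\lambda_n(2\sigma-\lambda_n)}\to0$.*

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ given by (1.2) converges strongly to $P_F(0)$.*

*Proof.* By Lemma 1 and (2.3), $F$ is closed and convex. Let $p=P_F(0)$ be its element of least norm.

**Step 1: the projections.** Let $u\in C$, $\alpha\in[0,1)$, $\lambda\in(0,2\sigma)$ and $v=P_C((1-\alpha)(u-\lambda Au))$. By (2.1),

$$(1-\alpha)\langle v-u+\lambda Au,v-p\rangle+\alpha\langle v,v-p\rangle\le0.$$

Applying (2.2) with $a=u$ and with $a=0$ turns this into

$$\|v-p\|^2\le(1-\alpha)\big(\|u-p\|^2-D\big)+\alpha\big(\|p\|^2-\|v\|^2\big), \tag{3.1}$$

where $D=\|u-v\|^2+2\lambda\langle Au,v-p\rangle$. Put $g=Au-Ap$. Since $\langle g,u-p\rangle\ge\sigma\|g\|^2$,

$$\begin{aligned}D&=\|u-v\|^2-2\lambda\langle g,u-v\rangle+2\lambda\langle g,u-p\rangle+2\lambda\langle Ap,v-p\rangle\\ &\ge\|u-v-\lambda g\|^2+\lambda(2\sigma-\lambda)\|g\|^2+2\lambda\langle Ap,v-p\rangle.\end{aligned} \tag{3.2}$$

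The three terms of the last line are nonnegative, the third because $p\in VI(C,A)$.

**Step 2: the Ishikawa step.** Dropping the index $n$, put $r=z-Tz$, $w=z-\gamma r\in C$ and $s=z-Tw$. Then $x_{n+1}=z-\beta s$ and $w-Tw=s-\gamma r$. Since $I-T$ is monotone and vanishes at $p$,

$$\langle s,z-p\rangle=\gamma\langle r,z-p\rangle+\langle w-Tw,w-p\rangle+\gamma\langle s-\gamma r,r\rangle\ge\gamma\langle s-\gamma r,r\rangle.$$

Squaring $\|s-r\|=\|Tz-Tw\|\le L\gamma\|r\|$ gives $2\langle s,r\rangle\ge\|s\|^2+(1-L^2\gamma^2)\|r\|^2$. Hence

$$2\langle s,z-p\rangle\ge\gamma\|s\|^2+\gamma(1-2\gamma-L^2\gamma^2)\|r\|^2.$$

Expanding $\|z-p-\beta s\|^2$ and using $c<\beta<\gamma<d$, we arrive at Ishikawa's inequality [5],

$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2-\kappa\|z_n-Tz_n\|^2,\qquad \kappa=c^2(1-2d-L^2d^2). \tag{3.3}$$

Here $\kappa>0$, because the upper bound in (ii) is the positive root of $1-2t-L^2t^2$.

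**Step 3: the recursion.** With $(u,v,\alpha,\lambda)=(x_n,y_n,0,\lambda_n)$, Step 1 gives $\|y_n-p\|\le\|x_n-p\|$. Now take $(u,v,\alpha,\lambda)=(y_n,z_n,\alpha_n,\lambda_n)$ and write $D_n$ for the corresponding $D$. Then (3.1) and (3.3) give

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|p\|^2-b_n\big), \tag{3.4}$$

where

$$b_n=\|z_n\|^2+\frac{(1-\alpha_n)D_n+\kappa\|z_n-Tz_n\|^2}{\alpha_n}.$$

**Step 4: the limit.** Fix $\varepsilon>0$. We claim that $b_n\ge\|p\|^2-\varepsilon$ for all large $n$.

Suppose not, and work along a subsequence on which $b_n<\|p\|^2-\varepsilon$. There $\|z_n\|^2<\|p\|^2-\varepsilon$, so we may assume that $z_n\rightharpoonup q\in C$ with $\|q\|<\|p\|$. Moreover, $\|z_n-Tz_n\|^2$ and $D_n$ are $O(\alpha_n)$, and hence so is each of the three terms in (3.2). By (iii), which also gives $\alpha_n/\lambda_n\to0$, it follows that

$$z_n-Tz_n\to0,\qquad Ay_n\to Ap,\qquad y_n-z_n\to0,\qquad\langle Ap,z_n-p\rangle\to0.$$

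Thus $y_n\rightharpoonup q$ and $\langle Ap,q-p\rangle=0$. For every $u\in C$, monotonicity now yields

$$\begin{aligned}\langle u-Tu,u-q\rangle&=\lim\langle u-Tu,u-z_n\rangle\ge\lim\langle z_n-Tz_n,u-z_n\rangle=0,\\ \langle Au,u-q\rangle&=\lim\langle Au,u-y_n\rangle\ge\lim\langle Ay_n,u-y_n\rangle=\langle Ap,u-p\rangle\ge0.\end{aligned}$$

By Lemma 1 and (2.3), $q\in F$. This contradicts $\|q\|<\|p\|$ and proves the claim.

By the claim and (3.4), there is an $N$ such that

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big),\quad n\ge N.$$

Since $\prod_{n\ge N}(1-\alpha_n)=0$ by (i), iterating gives $\limsup_n\|x_n-p\|^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

## 4. Numerical example

The following scalar example shows that (iii) cannot be dropped. Take $H=C=\mathbb R$, $T=I$ and $Ax=(x-1)/\sigma$. Then $A$ is $\sigma$-inverse strongly monotone, $T$ is pseudo-contractive with $L=1$, and $F=\{1\}$. Condition (ii) holds for $\beta_n=1/8$ and $\gamma_n=1/4$, for instance. With $\rho_n=\lambda_n(2\sigma-\lambda_n)/\sigma^2\in(0,1]$, the scheme (1.2) becomes

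$$x_{n+1}=(1-\alpha_n)\big((1-\rho_n)x_n+\rho_n\big). \tag{4.1}$$

Suppose that the ratio in (iii) has a positive lower limit. Then there is a $\delta>0$ with $\delta\rho_n\le\alpha_n$ for all $n$. Put $m=1/(1+\delta)$ and $x_1=0$. If $x_n\le m$, then

$$x_{n+1}\le(1-\alpha_n)(1+\delta\rho_n)\,m\le(1-\alpha_n^2)\,m\le m.$$

So $x_n\le m<1$ for all $n$, and $\{x_n\}$ does not converge to $P_F(0)=1$.

For concrete values, let $\sigma=1$, $x_1=0$ and $\alpha_n=1/(n+1)$.

- If $\lambda_n=1/(n+1)$, or if $\lambda_n=2-1/(n+1)$, every printed hypothesis of [15, Theorem 1] holds and the ratio in (iii) is bounded. Yet we may take $\delta=1/2$, so $x_n\le2/3$ for all $n$.
- If $\lambda_n=1/\sqrt{n+1}$, then (1.3) fails but (iii) holds, and Theorem 1 gives $x_n\to1$.

Consequently, when (i) and (ii) hold and the ratio in (iii) has a limit in $[0,\infty]$, condition (iii) is both necessary and sufficient for convergence to $P_F(0)$ on all admissible problems. We make no claim of necessity when the ratio oscillates with lower limit zero.
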